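# Mistake Bounds for Active Online Similarity Learning: Short Proofs and Exact Parameter Ranges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active online similarity learning fits a bilinear similarity function to a stream of triplets while requesting only some of the labels. Hao, Zhao, Hoi and Miao introduced two algorithms for this task, PAAS and CWAS, and stated an expected mistake bound for each. We give short, self-contained proofs of both. The PAAS bound follows from the two classical Perceptron estimates by completing a square. The CWAS bound follows by expanding a square, and its trace term is halved. The original proofs need the sampling parameter to satisfy $\delta\ge1$, although the statements omit this condition. We show that the PAAS bound is true exactly for $\delta\ge\sqrt2-1$. The CWAS bound, once its misprints are corrected, is true exactly for $\delta\ge1$.

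**Keywords:** Similarity Learning, Selective Sampling, Mistake Bounds

## 1. INTRODUCTION

A relative similarity learner sees three objects at a time and predicts which of the last two is closer to the first. An active learner also decides whether to pay for the answer. Hao et al. [6] proposed two such learners, Passive-Aggressive Active Similarity learning (PAAS) and Confidence-Weighted Active Similarity learning (CWAS). Their two theorems bound the expected number of mistakes by the hinge loss of any fixed model.

Both algorithms update on correct predictions of small margin as well as on mistakes, and the existing proofs carry these two kinds of rounds separately. Each algorithm has its own technical lemma. The lemma for PAAS contains a free scale parameter, and its proof is omitted in [6]. The lemma for CWAS is derived from the optimality condition of a minimization problem.

In this paper, we dispense with both lemmas. We work with a single sum, $\sum_t\tau_t(\delta-q_t)$, where $\tau_t$ is the weight of the update and $q_t$ is the signed margin. A two-line argument shows that this sum controls the expected mistakes of either algorithm. The update rule then bounds the sum directly, with no distinction between mistakes and other updates. We also settle the case $\delta<1$, which the original proofs do not reach.

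Section 2 discusses earlier work. Section 3 states the algorithms and theorems, Section 4 shows that the hypotheses are necessary, and Section 5 concludes. The theorems are proved in the appendix, which does not use Section 4.

## 2. RELATED WORK

Two lines of research are relevant: mistake bounds with full supervision, and selective sampling.

In the first line, Block [1] and Novikoff [11] analyzed the Perceptron by estimating the norm of the final weight vector and its inner product with a comparator; see [10] for non-separable data. Our PAAS proof is this argument with weights. Crammer et al. [3] introduced the Passive-Aggressive update. Shalev-Shwartz and Singer [13] measured progress by a dual objective, which we borrow for $\delta<1$. Orabona et al. [12] analyzed the update through a general mirror descent lemma, and completing the square is the Euclidean case of their Fenchel–Young step. For second-order updates, the expansion in a changing norm and the log-determinant estimate appear in Hazan et al. [7], and the trace estimate appears in Duchi et al. [4]. Zhao et al. [14] give a fully supervised regret bound for an update of the CWAS form.

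In the second line, Cesa-Bianchi et al. [2] introduced the query rule used here. The identity (2) below and the idea of rescaling the comparator come from their work. Lu et al. [8, 9] combined the rule with Passive-Aggressive updates, and PAAS is a matrix version of one of their algorithms. Second-order active learning is developed further in [5].

The shortest earlier proofs we know are those of [6, 8, 9] for the first-order bound and of [6] for the second-order bound. The tools we use are classical. Our contributions are the shorter route through them and the exact ranges of $\delta$, which we have not seen elsewhere.

## 3. MISTAKE BOUNDS FOR ACTIVE ONLINE LEARNING OF RELATIVE SIMILARITY

We recall the setting and the algorithms of [6], and then state the results.

### 3.1 Problem Formulation

Fix triplets $(\mathbf x_t,\mathbf x_t^1,\mathbf x_t^2)$ of vectors in $\mathbb R^d$ with labels $y_t\in\{-1,+1\}$, for $t=1,\dots,T$. We treat $d\times d$ matrices as vectors in $\mathbb R^{d^2}$, so $\|\cdot\|$ is the Frobenius norm. Put
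$$\mathbf X_t=\mathbf x_t(\mathbf x_t^1-\mathbf x_t^2)^\top,\qquad \mathbf v_t=y_t\mathbf X_t,\qquad \ell_t(\mathbf M)=[1-\langle\mathbf M,\mathbf v_t\rangle]_+,\qquad L_T(\mathbf M)=\sum_t\ell_t(\mathbf M).$$

The learner starts from $\mathbf M_1=0$. In round $t$ it predicts the sign of $p_t=\langle\mathbf M_t,\mathbf X_t\rangle$, with any fixed convention for ties. Let $m_t\in\{0,1\}$ indicate a mistake, and let $q_t=\langle\mathbf M_t,\mathbf v_t\rangle$ be the signed margin. On a mistake, $q_t=-|p_t|$.

The label is requested when a Bernoulli variable $Z_t$ equals 1. For a parameter $\delta>0$,
$$\Pr(Z_t=1\mid Z_1,\dots,Z_{t-1})=\frac{\delta}{\delta+|p_t|}.\tag{1}$$
Since $m_t$ and $p_t$ are determined by $Z_1,\dots,Z_{t-1}$, conditioning gives
$$\mathbb E\big[Z_tm_t(\delta+|p_t|)\big]=\delta\,\mathbb E[m_t].\tag{2}$$

### 3.2 PAAS: The First-Order Update

Given $C>0$, PAAS sets
$$\mathbf M_{t+1}=\mathbf M_t+\tau_t\mathbf v_t,\qquad \tau_t=Z_t\min\Big\{C,\frac{[1-q_t]_+}{\|\mathbf v_t\|^2}\Big\},$$
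where the minimum is $C$ if $\mathbf v_t=0$. Write $D_X=\max_t\|\mathbf X_t\|$ and $\beta=\max(1/C,D_X^2)$. Since $1-q_t\ge1$ on a mistake, the definition gives
$$Z_tm_t/\beta\le\tau_t\le C,\qquad\text{and}\qquad q_t+\tau_t\|\mathbf v_t\|^2\le1\ \text{ whenever }\tau_t>0.\tag{3}$$

### 3.3 CWAS: The Second-Order Update

Let $\eta,\gamma>0$, and let $a_t=Z_t\,\mathbb I(q_t<1)$ indicate an update. CWAS starts from the $d^2\times d^2$ matrix $\boldsymbol\Sigma_1=I$ and sets
$$\boldsymbol\Sigma_{t+1}^{-1}=\boldsymbol\Sigma_t^{-1}+\frac{a_t}{\gamma}\mathbf v_t\mathbf v_t^\top,\qquad \mathbf M_{t+1}=\mathbf M_t+\eta a_t\boldsymbol\Sigma_{t+1}\mathbf v_t.\tag{4}$$
This is Algorithm 2 of [6], with the covariance update inverted by the Sherman–Morrison formula.

### 3.4 Theoretical Analysis

We begin with the first-order algorithm.

**THEOREM 1.** *Run PAAS with $\delta\ge\sqrt2-1$. For every sequence of triplets and every $\mathbf M\in\mathbb R^{d\times d}$,*
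$$\mathbb E\sum_t m_t\le\frac\beta\delta\Big\{\Big(\frac{\delta+1}2\Big)^2\|\mathbf M\|^2+(\delta+1)CL_T(\mathbf M)\Big\}.\tag{5}$$
*The expected number of queries is $\sum_t\mathbb E[\delta/(\delta+|p_t|)]$.*

**Remark.** This is Theorem 1 of [6], with the same constants. The proof there assumes $\delta\ge1$. Section 4.1 shows that (5) fails for every $\delta<\sqrt2-1$, so our statement covers every $\delta$ for which the bound is true. For all $0<\delta\le1$ we also prove
$$\mathbb E\sum_t m_t\le\frac\beta\delta\max\big(\delta,\tfrac12\big)\big\{\|\mathbf M\|^2+2CL_T(\mathbf M)\big\}.\tag{6}$$

For the second-order algorithm, define the random quantities
$$D_M=\max_{t\le T}\|\mathbf M_t-\mathbf M\|,\quad B=D_M+|1-\delta|\,\|\mathbf M\|,\quad S=\operatorname{Tr}\boldsymbol\Sigma_{T+1}^{-1},\quad H=\ln\det\boldsymbol\Sigma_{T+1}^{-1}.$$

**THEOREM 2.** *Run CWAS with $\delta\ge1$. For every sequence of triplets and every $\mathbf M\in\mathbb R^{d\times d}$,*
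$$\mathbb E\sum_t m_t\le\mathbb E\Big[\sum_tZ_t\ell_t(\mathbf M)+\frac{B^2S}{2\eta\delta}+\frac{\eta\gamma H}{2\delta}\Big].\tag{7}$$
*Let $\eta_*=B\sqrt{2S/(\gamma H)}$. If $\eta_*/3\le\eta\le3\eta_*/2$ on every run, in particular if $\eta=\eta_*$, then*
$$\mathbb E\sum_t m_t\le L_T(\mathbf M)+\frac1\delta\,\mathbb E\big[B\sqrt{2\gamma SH}\big].\tag{8}$$
*For $0<\delta<1$, both bounds hold with the hinge loss term divided by $\delta$.*

**Remark.** This is Theorem 2 of [6] with the trace term halved and with three corrections.

- The right-hand sides in [6] are random, so we take their expectations. The value $\eta_*$ is also random, so we state the tuning as a hypothesis.
- The proof in [6] discards terms $\delta-|p_t|$ with $|p_t|<1$, which requires $\delta\ge1$. Section 4.2 shows that the first bound of that theorem fails for every $\delta<1$.
- In [6], $D_M$ is printed with a squared norm, as is $\|\mathbf M\|$ in the tuned bound. The second square does not result from substituting $\eta_*$. The first makes the theorem false for every $\delta$ (Section 4.3). Still, if $\|\mathbf M\|\ge1/\sqrt2$, then (7) implies the first bound with the printed square as well. Indeed $D_M\ge\|\mathbf M\|$, so $B/\sqrt2\le D_M^2+|1-\delta|\|\mathbf M\|$.

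## 4. COUNTEREXAMPLES

Any sequence of vectors in $\mathbb R^d$ can serve as the sequence $\mathbf v_t$. Take $y_t=1$ and $\mathbf x_t^2=0$, let $\mathbf x_t$ be the first basis vector, and let $\mathbf x_t^1$ be the desired vector. Only the first row of the model is then used.

### 4.1 PAAS with $\delta<\sqrt2-1$

The idea is to move the model from the origin to nearly $(1,1)$ and then force many mistakes. Take $\mathbf M=(1,0)$, a large integer $k$, and $\varphi=\pi/(2k)$. Present each of the vectors
$$\mathbf u_j=(1,\cot j\varphi)\quad(1\le j\le k),\qquad \mathbf u_{k+1}=(1,-k)$$
in turn, in a block of $N$ copies. Set $C=1/D_X^2$. Then $L_T(\mathbf M)=0$, and the right side of (5) is $(\delta+1)^2/(4\delta C)$.

If block $j$ starts with margin below 1, finitely many queries move the model to its orthogonal projection on the line $\langle\cdot,\mathbf u_j\rangle=1$, where it stays. Query probabilities along the way are bounded below independently of $N$. So, with probability tending to 1 as $N\to\infty$, the model after each block $j\le k$ is
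$$\mathbf w_j=(1,0)+(\cos\varphi)^j(-\cos j\varphi,\ \sin j\varphi).$$
To check this by induction, note that $\mathbf w_0=0$ and
$$\langle\mathbf w_{j-1},\mathbf u_j\rangle=1-(\cos\varphi)^{j-1}\frac{\sin\varphi}{\sin j\varphi}<1,$$
and that the $j$-th line passes through $(1,0)$ with direction $(-\cos j\varphi,\sin j\varphi)$.

The last block then starts with margin $-Q$, where $Q=k(\cos\varphi)^k-1$. While the margin is negative, every round is a mistake and every query raises the margin by $h=C(1+k^2)$. At margin $q$, the mean waiting time for a query is $1+|q|/\delta$. Hence
$$\liminf_{N\to\infty}\mathbb E\sum_t m_t\ \ge\ \sum_{i\ge0}\frac{[Q-ih]_+}{\delta}\ \ge\ \frac{Q^2}{2\delta h}=\frac1{2\delta C}\cdot\frac{Q^2}{1+k^2}.$$
The last factor tends to 1 as $k\to\infty$. Thus (5) fails whenever $(\delta+1)^2<2$. The example also shows that the constant $\frac12$ in (6) is optimal.

### 4.2 CWAS with $\delta<1$

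Take $d=1$, $\mathbf M=1$ and $\eta\le1$. Present $P$ periods, each consisting of $N$ copies of $+1$ followed by one $-1$. Set $\gamma=T$.

Then $S\le2$, and every update has length between $\eta/2$ and $\eta$. The model moves up only from below $1$ and down only from above $-1$. Hence $|\mathbf M_t|\le2$ and $B\le4$. There are at most $P$ downward updates, and therefore at most $2P+4/\eta$ upward ones. Since $\ln(1+x)\le x$, we get $\gamma H\le3P+4/\eta$.

Every query probability is at least $\delta/(\delta+2)$. So, with probability tending to 1 as $N\to\infty$, each $-1$ arrives when $\mathbf M_t\ge1$. It then causes a mistake and is queried with probability at most $\delta/(\delta+1)$. The comparator has loss 2 on these rounds and 0 on the others.

Thus $\mathbb E\sum_tm_t\ge P-o(1)$. The right side of (7), even with its trace term doubled as in [6], is at most
$$\Big(\frac{2\delta}{\delta+1}+\frac{3\eta}{2\delta}\Big)P+\frac{32}{\eta\delta}+\frac2\delta+o(1).$$
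For $\delta<1$ and small $\eta$, the coefficient of $P$ is below 1. Taking $P$ large and then $N$ large violates the bound.

### 4.3 CWAS with a Squared $D_M$

Fix any $\delta>0$ and $T>2+(\ln2)/(2\delta)$. Take $d=1$, $\mathbf M=0$, $\gamma=K^2$, $\eta=K^{-2}$, $\mathbf v_1=K$, and $\mathbf v_t=-K^2$ for $t\ge2$. Let $K\to\infty$.

The first round is queried and gives $q_2=-K/2$. With probability $1-O(1/K)$ there is no further query, in which case $S=2$ and there are at least $T-1$ mistakes. On every run, $S=O(K^2)$ and each step has length at most $\eta|\mathbf v_t|/(1+\mathbf v_t^2/\gamma)\le1/(2K)$. So $D_M=O(1/K)$.

The printed trace term $D_M^4S/(\eta\delta)$ therefore has expectation $O(1/K)$. The expectation of the other two terms tends to $1+(\ln2)/(2\delta)<T-1$, and the printed bound fails.

## 5. CONCLUSIONS

Both mistake bounds of [6] reduce to one weighted sum of signed margins. For PAAS, this removes the lemma with a free scale parameter and the separate accounting for two kinds of updates. For CWAS, it also removes the minimization problem, its optimality condition and the rescaled hinge loss. Of the earlier estimates, only those for the trace and the determinant remain. The counterexamples show that the ranges of $\delta$ for (5) and (7) cannot be enlarged. We have not addressed how to choose $\eta$ in advance so that (8) applies.

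## Appendix

One observation serves both algorithms.

**LEMMA 1.** *Let $\delta\ge1$ and $c>0$. Suppose that random weights satisfy $\tau_t\ge cZ_tm_t$, and that $\tau_t=0$ whenever $q_t>1$. Then*
$$c\delta\,\mathbb E\sum_tm_t\le\mathbb E\sum_t\tau_t(\delta-q_t).$$

PROOF. We have $\tau_t(\delta-q_t)\ge cZ_tm_t(\delta+|p_t|)$, because the left side is never negative and $q_t=-|p_t|$ on a mistake. Now apply (2). □

### Theoretical Analysis on PAAS

PROOF OF THEOREM 1 FOR $\delta\ge1$. Let $\mathbf W=\mathbf M_{T+1}=\sum_t\tau_t\mathbf v_t$ and $L=L_T(\mathbf M)$. Summing the increments of $\|\mathbf M_t\|^2$ and using (3) gives
$$\|\mathbf W\|^2=\sum_t\tau_t\big(2q_t+\tau_t\|\mathbf v_t\|^2\big)\le\sum_t\tau_t(1+q_t).\tag{9}$$
Summing $1\le\langle\mathbf M,\mathbf v_t\rangle+\ell_t(\mathbf M)$ with the weights $\tau_t\in[0,C]$ gives
$$\sum_t\tau_t\le\langle\mathbf M,\mathbf W\rangle+CL.\tag{10}$$
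Add $\delta+1$ times (10) to (9), and complete the square in $\mathbf W$:
$$\sum_t\tau_t(\delta-q_t)\le(\delta+1)\big(\langle\mathbf M,\mathbf W\rangle+CL\big)-\|\mathbf W\|^2\le\Big(\frac{\delta+1}2\Big)^2\|\mathbf M\|^2+(\delta+1)CL.$$
Lemma 1 with $c=1/\beta$ gives (5). The query count, for any $\delta$, follows by taking expectations in (1). □

This covers the range treated in [6]. For smaller $\delta$, we keep the equality in (9).

PROOF OF (6) AND OF THEOREM 1 FOR $\delta\le1$. Put $g_t(s)=s(2-2q_t-s\|\mathbf v_t\|^2)$. By (3), $g_t$ is nondecreasing on $[0,\tau_t]$, and this interval contains $Z_tm_t/\beta$. Using $\|\mathbf v_t\|^2\le\beta$ in the first step and (10) in the last,
$$\frac1\beta\sum_tZ_tm_t(1+2|p_t|)\le\sum_tg_t\Big(\frac{Z_tm_t}\beta\Big)\le\sum_tg_t(\tau_t)=2\sum_t\tau_t-\|\mathbf W\|^2\le\|\mathbf M\|^2+2CL.$$
With $\kappa=\max(\delta,\frac12)$ we have $\delta+|p_t|\le\kappa(1+2|p_t|)$, so (2) gives (6). If $\sqrt2-1\le\delta\le1$, then $\kappa\le(\delta+1)^2/4$ and $2\kappa\le\delta+1$, so (6) implies (5). □

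### Theoretical Analysis on CWAS

PROOF OF THEOREM 2. Put $\mathbf e_t=\delta\mathbf M-\mathbf M_t$ and $h_t=a_t\mathbf v_t^\top\boldsymbol\Sigma_{t+1}\mathbf v_t/\gamma$. Note that $\|\mathbf e_t\|\le B$ for $t\le T$. Substituting (4) and expanding,
$$\mathbf e_{t+1}^\top\boldsymbol\Sigma_{t+1}^{-1}\mathbf e_{t+1}-\mathbf e_t^\top\boldsymbol\Sigma_t^{-1}\mathbf e_t=\frac{a_t}\gamma\langle\mathbf e_t,\mathbf v_t\rangle^2-2\eta a_t\langle\mathbf e_t,\mathbf v_t\rangle+\eta^2\gamma h_t.$$
Also by (4),
$$\det(\boldsymbol\Sigma_{t+1}\boldsymbol\Sigma_t^{-1})=\det\big(I-a_t\boldsymbol\Sigma_{t+1}\mathbf v_t\mathbf v_t^\top/\gamma\big)=1-h_t\le e^{-h_t},$$
so $\sum_th_t\le H$. Sum the expansion over $t$, drop the nonnegative final quadratic form, and apply the Cauchy–Schwarz inequality:
$$2\eta\sum_ta_t\langle\mathbf e_t,\mathbf v_t\rangle\le B^2\Big(1+\sum_t\frac{a_t\|\mathbf v_t\|^2}\gamma\Big)+\eta^2\gamma H\le B^2S+\eta^2\gamma H.$$
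Since $\langle\mathbf e_t,\mathbf v_t\rangle\ge\delta-q_t-\delta\ell_t(\mathbf M)$ and $a_t\le Z_t$, we obtain
$$\sum_ta_t(\delta-q_t)\le\delta\sum_tZ_t\ell_t(\mathbf M)+\frac{B^2S}{2\eta}+\frac{\eta\gamma H}2.\tag{11}$$
For $\delta\ge1$, Lemma 1 with weights $a_t$ and $c=1$ gives (7).

For $\delta<1$, take $\mathbf e_t=\mathbf M-\mathbf M_t$ instead, which still satisfies $\|\mathbf e_t\|\le B$. This yields (11) with its two explicit occurrences of $\delta$ replaced by 1. Since $a_t(1-q_t)\ge Z_tm_t(\delta+|p_t|)$, identity (2) gives (7) with the loss term divided by $\delta$.

Finally, write $\eta=\lambda\eta_*$. The last two terms of (7) add up to
$$\Big(\frac1{4\lambda}+\frac\lambda2\Big)\frac{B\sqrt{2\gamma SH}}{\delta}.$$
The first factor is below 1 for $\frac13\le\lambda\le\frac32$. Together with $Z_t\le1$, this proves (8) and its version for $\delta<1$. □

## 6. REFERENCES

[1] H. D. Block. The perceptron: A model for brain functioning. I. *Reviews of Modern Physics*, 34:123–135, 1962.

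[2] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *Journal of Machine Learning Research*, 7:1205–1230, 2006.

[3] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

[4] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

[5] S. Hao, J. Lu, P. Zhao, C. Zhang, S. C. H. Hoi, and C. Miao. Second-order online active learning and its applications. *IEEE Transactions on Knowledge and Data Engineering*, 30(7), 2018.

[6] S. Hao, P. Zhao, S. C. H. Hoi, and C. Miao. Learning relative similarity from data streams: Active online learning approaches. In *CIKM*, 2015. doi:10.1145/2806416.2806464.

[7] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

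[8] J. Lu, P. Zhao, and S. C. H. Hoi. Online passive aggressive active learning and its applications. In *ACML 2014*, PMLR 39:266–282.

[9] J. Lu, P. Zhao, and S. C. H. Hoi. Online passive-aggressive active learning. *Machine Learning*, 103:141–183, 2016.

[10] M. Mohri and A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208, 2013.

[11] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

[12] F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99:411–435, 2015.

[13] S. Shalev-Shwartz and Y. Singer. Online learning meets optimization in the dual. In *COLT*, 2006.

[14] P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, and J. Huang. Adaptive cost-sensitive online classification. arXiv:1804.02246, 2018.
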